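\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}

\title{Limits of the MPCC approach to pessimistic bilevel programs with nonconcave polynomial objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parra and Salas obtained a convergent MPCC scheme for pessimistic bilevel programs from Zeng's reformulation, which uses two copies of the follower's variable. They require the leader's objective to be concave in that variable. We determine how far this hypothesis can be weakened for polynomial objectives. We consider all single-level formulations that read the follower's data only near $N$ copies, and ask that they work for every convex, constraint-qualified follower with a compact feasible set in a given open convex semialgebraic domain. For an objective of degree $d$, either an MPCC with $2^{\lfloor d/2\rfloor}$ copies has the pessimistic value as its infimum, or no scheme with a bounded number of copies converges. This dimension-free bound is sharp. The alternative is decided by the largest number $r$ of positive eigenvalues of the Hessian on a tangent space to a level set. If $r\geq1$, the worst-case error with $N$ copies is at least of order $N^{-2/r}$. On bounded domains, this order is attained for all quadratic and almost all polynomial objectives with $r\geq1$.
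\end{abstract}

\section{Introduction}

In a pessimistic bilevel program, the leader minimizes the worst value that an objective $F$ takes on the optimal responses of a follower. Zeng \cite{Zeng} turned this problem into an optimistic one by adding a second copy of the follower's variable. The new follower maximizes $F$. Its problem is therefore convex if the original follower is convex and $F$ is concave in the follower's variable.

Under these hypotheses, Parra and Salas \cite{PS} studied the resulting mathematical program with complementarity constraints (MPCC). They showed that a positive relaxation preserves constraint qualification, and that approximate minimizers of the relaxations accumulate at solutions when the pessimistic value is lower semicontinuous. Concavity is also assumed in the single-level reformulations of \cite{LSS,SZ}. The methods of \cite{BJNZ,WTKR} do without it, but they retain an inner maximization or infinitely many constraints. A different limit of Zeng's reduction, caused by several followers, is studied in \cite{ASS}.

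In \cite[Section~6]{PS}, robust constraints are handled by giving each of them its own copy of the follower's variable. This suggests that additional copies might replace concavity. For instance, the worst value of $\ip{a}{y}^2$ is found by one copy that maximizes $\ip{a}{y}$ and another that minimizes it.

In this note, we find exactly when this is possible for a polynomial $F$ of degree $d$. We allow any formulation that reads the follower's data only near $N$ variable points, and we test it on all convex, constraint-qualified followers with compact feasible sets in a fixed open convex semialgebraic domain. Let $r$ be the largest number of positive eigenvalues of $\nabla^2F$ on a tangent space to a level set of $F$ in that domain.
\begin{enumerate}
\item If $r=0$, an MPCC with $2^{\lfloor d/2\rfloor}$ copies reproduces the pessimistic value as an infimum, in any dimension (Theorem~\ref{thm:zero}). No smaller function of $d$ suffices (Example~\ref{ex:sharp}).
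\item If $r\geq1$, every formulation with $N$ copies has a worst-case error of order at least $N^{-2/r}$. Moreover, the convergence theorem of \cite{PS} fails for every scheme with a bounded number of copies (Theorem~\ref{thm:lower}).
\item If $r\geq1$ and the domain is bounded, an MPCC attains this order when $F$ is quadratic, when $r$ is as large as the dimension allows, and whenever $F$ lies outside a proper algebraic set of polynomials (Theorem~\ref{thm:upper}).
\end{enumerate}
The first statement rests on a structure theorem: $r=0$ if and only if at most $\lfloor d/2\rfloor$ hyperplanes cut the domain into cells on which $F$ is quasiconcave.

Several ingredients are classical. In the absence of critical points, $r=0$ is the second-order criterion for quasiconcavity \cite{Crouzeix,Otani}; the structure theorem describes what critical points can change. With one copy, our objective is a surrogate dual in the sense of \cite{Luenberger}. Certificates made of several halfspaces appear in \cite{BCCWW}. Our MPCC tilts the follower's objective, as Molodtsov's method does (see \cite{LM}). The lower bounds use the indistinguishability argument for local oracles \cite{NY}, with the small bumps familiar from entropy estimates for convex sets \cite{Dudley}. Finally, discretizing only the directions of wrong curvature is an idea used by Vavasis \cite{Vavasis} for quadratic programming.

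\subsection{Preliminaries}

We keep the notation of \cite{PS}. The leader chooses $x\in\R^p$, the follower chooses $y\in\R^q$, $[N]=\{1,\dots,N\}$, and $\odot$ is the componentwise product. Solutions are always global. A $\delta$-minimizer is a feasible point whose value exceeds the infimum by at most $\delta$.

\paragraph{Constraint qualification:} Let $K$ be defined by affine equations $h_i=0$ and differentiable convex inequalities $g_j\leq0$. This representation is \emph{constraint qualified} if, at each $y\in K$, every normal vector to $K$ has the form $\sum_i\lambda_i\nabla h_i(y)+\sum_j\mu_j\nabla g_j(y)$ with $\mu\geq0$ and $\mu\odot g(y)=0$. Slater's condition is sufficient. By \cite[Proposition~4.2]{PS}, the property persists after adding the constraint $f(y)\leq f(\hat y)+\varepsilon$, where $f$ is convex and differentiable, $\hat y\in K$ and $\varepsilon>0$.

\paragraph{Convex geometry:} The Tietze--Nakajima theorem \cite{Valentine} states that a closed connected set in $\R^q$ is convex if it is locally convex, that is, if its intersection with some ball around each of its points is convex. Dudley's theorem \cite{Dudley} states that, for $\eta\in(0,1]$, every nonempty compact convex subset $T$ of a fixed ball of $\R^q$ is contained in an intersection of $O(\eta^{-(q-1)/2})$ closed halfspaces that lies within distance $\eta$ of $T$. The constant does not depend on $T$.

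\paragraph{Semialgebraic sets:} Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic set has finitely many connected components, it is a projection of an algebraic set, and its boundary lies in a proper algebraic set \cite{BCR}.

\section{Formulations and assumptions}\label{sec:setting}

Throughout, $\Omega\subset\R^q$ is a nonempty open convex semialgebraic set, possibly $\R^q$, and $F:\R^q\to\R$ is a polynomial of degree $d\geq1$. We put
\[
U_t=\{y\in\Omega\mid F(y)>t\}.
\]
Objectives that also depend on $x$ are discussed in Remark~\ref{rem:x}.

A \emph{follower} is a finite tuple $P=(f,(h_i)_{i\in I},(g_j)_{j\in J})$ of functions on $\R^q$ that satisfies the following assumption.

\begin{assumption}\label{as:follower}
The functions $f$ and $g_j$ are convex and differentiable, and the $h_i$ are affine. The set $K(P)=\{y\mid h(y)=0,\ g(y)\leq0\}$ is a nonempty compact subset of $\Omega$, and its representation is constraint qualified.
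\end{assumption}

We write $S(P)$ for the set of minimizers of $f$ on $K(P)$, and $\varphi(P)=\max_{S(P)}F$. A family of followers $(P(x))_{x\in X}$ with common index sets defines the problem
\begin{equation}\label{PBP}
\min_{x\in X}\ \max_{y\in S(x)}F(y).\tag{PBP}
\end{equation}
Here $S(x)$ stands for $S(P(x))$, and similarly for $K(x)$ and $\varphi(x)$.

\begin{assumption}\label{as:leader}
The set $X$ is nonempty and compact, the sets $K(x)$ lie in a compact set $Y\subset\Omega$, the data are continuous on $X\times Y$, and $\varphi$ is lower semicontinuous on $X$.
\end{assumption}

For $\Omega=\R^q$, these are the hypotheses of \cite{PS} with the concavity of $F$ removed.

An \emph{$N$-copy formulation}, for $N\geq1$, is a function
\[
\cR(P;y^1,\dots,y^N,w)\in\R\cup\{+\infty\}.
\]
The \emph{copies} $y^k$ range over $\R^q$, and $w$ ranges over an arbitrary set that may depend on $I$ and $J$. The only requirement is locality: the value must not change if $P$ is replaced by a follower with the same index sets that coincides with $P$ on a neighborhood of $\{y^1,\dots,y^N\}$. The associated single-level problem minimizes $\cR(P(x);(y^k),w)$ over $x\in X$, $(y^k)$ and $w$, with $+\infty$ encoding infeasibility.

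A formulation may thus use derivatives of any order and any number of multipliers, and it may depend on $F$ and $\Omega$ in any way. The single-level problems in \cite{PS,LSS,SZ} are $2$-copy formulations. We define
\[
v_{\cR}(P)=\inf_{(y^k),w}\cR(P;(y^k),w),\qquad
e_N=\inf_{\cR}\ \sup_P\ |v_{\cR}(P)-\varphi(P)|,
\]
where $\cR$ ranges over all $N$-copy formulations and $P$ over all followers.

A sequence $(\cR_n)$ of formulations is a \emph{convergent scheme} if it has the following property for every problem~\eqref{PBP} satisfying Assumption~\ref{as:leader}. The single-level problems have finite infima for large $n$, and for positive $\delta_n\to0$, every accumulation point of the $x$-components of their $\delta_n$-minimizers solves~\eqref{PBP}. For concave $F$, \cite[Corollary~4.3 and Theorem~5.2]{PS} provide a convergent scheme with two copies.

Finally, the \emph{index} $r$ of $F$ on $\Omega$ is the largest dimension of a subspace $L$ such that, at some $z\in\Omega$,
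\begin{equation}\label{eq:index}
\nabla F(z)\neq0,\qquad L\perp\nabla F(z),\qquad \nabla^2F(z)\text{ is positive definite on }L.
\end{equation}
Thus $0\leq r\leq q-1$, and $r$ is invariant under affine changes of coordinates. If~\eqref{eq:index} holds at $z$, it holds at every nearby point $z'$ for the projection of $L$ onto $\nabla F(z')^\perp$, which has the same dimension.

\begin{example}
Concave polynomials and polynomials in one linear form have index $0$. The product $y_1y_2$ has index $0$ on the positive quadrant and index $1$ on $\R^2$. The tracking objective $\|y-a\|^2$ has index $q-1$.\hfill$\Diamond$
\end{example}

\section{Polynomials of index zero}\label{sec:structure}

We first turn the infinitesimal condition $r=0$ into a global one.

\begin{lemma}\label{lem:path}
Suppose that $r=0$. If $a$ and $b$ are joined by a path in $\Omega$ along which $F\geq t$, then $F\geq t$ on the segment $[a,b]$. In particular, the connected components of every $U_t$ are convex.
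\end{lemma}
\begin{proof}
Let $Q\subset\Omega$ be the convex hull of the path, let $t'<t$ be a regular value of $F$, and put $A=Q\cap\{F\geq t'\}$. We claim that the compact set $A$ is locally convex. This is clear at points where $F>t'$.

If $z\in A$ and $F(z)=t'$, choose linear coordinates $y=(s,\tau)\in\R^{q-1}\times\R$ with $\partial_\tau F(z)>0$. Near $z$, the set $\{F\geq t'\}$ is the epigraph of a smooth function $\gamma$. Differentiate $F(s,\gamma(s))=t'$ twice in a direction $\xi$, and write $v=(\xi,\ip{\nabla\gamma}{\xi})$. We obtain
\begin{equation}\label{eq:implicit}
\ip{\nabla F}{v}=0,\qquad (\partial_\tau F)\,\xi^\top\nabla^2\gamma\,\xi=-v^\top\nabla^2F\,v.
\end{equation}
Since $r=0$, the function $\gamma$ is locally convex, and the claim follows.

The component of $A$ containing the path is closed, connected and locally convex. It is therefore convex, so $F\geq t'$ on $[a,b]$. By Sard's theorem we can let $t'\uparrow t$. For the last assertion, two points in a component of $U_t$ are joined by a path on which the minimum of $F$ exceeds $t$.
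\end{proof}

A general polynomial can have many local maxima, and their number is not bounded in terms of the degree alone. For index zero, the next theorem gives a bound on the number of components of $U_t$ that does not involve $q$. The reason is that two convex components can merge only along a hyperplane. The \emph{cells} of a finite family of hyperplanes are the components of the complement of their union in $\Omega$.

\begin{theorem}\label{thm:structure}
The index of $F$ on $\Omega$ is zero if and only if there is a family of at most $\lfloor d/2\rfloor$ hyperplanes such that $F$ is quasiconcave on each cell. In this case, every $U_t$ is a union of at most $2^{\lfloor d/2\rfloor}$ open convex sets.
\end{theorem}
\begin{proof}
If $r\geq1$, the points at which~\eqref{eq:index} holds with $L\neq\{0\}$ form a nonempty open set. Given any finite family of hyperplanes, some such point $z$ lies in a cell. For nonzero $v\in L$ and small $\epsilon>0$ we have $F(z\pm\epsilon v)>F(z)$, so $F$ is not quasiconcave on that cell.

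Now let $r=0$. Call a hyperplane $H$ a \emph{wall} if it meets $\Omega$, the polynomial $F$ is constant on $H$, and every point of $H\cap\Omega$ is a local minimizer of $F$.

\emph{Step 1: there are at most $\lfloor d/2\rfloor$ walls.} Take $n\geq1$ distinct walls, and suppose first that they are parallel. Since $\Omega$ is open and $F$ is not constant on any open set, there are $a,b\in\Omega$ with $F(a)\neq F(b)$ that are strictly separated by all these walls. The restriction of $F$ to the line through $a$ and $b$ is a nonconstant polynomial with at least $n$ local minimizers. There is a local maximizer between any two of them. Hence $2n-1\leq d-1$.

Otherwise, two of the walls intersect in $\R^q$, and every other wall intersects one of these two. So $F$ takes the same value $t$ on all of them. Write a wall as $\{\ell=0\}$ with $\ell$ affine. The gradient of $F$ vanishes on its part in $\Omega$, and hence on the whole wall. Thus $\ell^2$ divides $F-t$. These $n$ factors are pairwise coprime, so again $2n\leq d$.

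\emph{Step 2: a failure of quasiconcavity produces a level hyperplane.} Let $C$ be a cell of the family of all walls. Suppose that there are $a,b\in C$ with
\[
t:=\min_{[a,b]}F<\min\{F(a),F(b)\}.
\]
Choose open balls around $a$ and $b$ contained in $C\cap U_t$, and let $W\subset C$ be the convex hull of their union. Any point of the first ball is joined to any point of the second by a path through $[a,b]$ along which $F\geq t$. By Lemma~\ref{lem:path}, $F\geq t$ on the open set $W$. Since $\{F=t\}$ has empty interior, $W\cap U_t$ is dense in $W$.

Let $V$ be the component of $U_t$ containing $a$. It is convex, so $b\notin V$. Each of the finitely many other components is open and convex, and is therefore disjoint from some open halfspace $E_i\supset V$. It follows that the open convex set $W\cap V$ is dense in the open set $W\cap\bigcap_iE_i$. An open convex set is the interior of its closure, and so
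\begin{equation}\label{eq:poly}
W\cap V=W\cap\bigcap_iE_i.
\end{equation}
Keep a minimal subfamily for which~\eqref{eq:poly} holds. It is nonempty because $b\in W\setminus V$. Let $E_1$ be one of its members, and put $H=\partial E_1$ and $W'=W\cap\bigcap_{i\neq1}E_i$.

By minimality, the open convex set $W'$ has points both in $E_1$ and outside $E_1$, so it meets $H$. The points of $W'\cap H$ lie in the closure of $V$ but not in $V$. Hence $F=t$ on this relatively open subset of $H$. Since $F$ is a polynomial, $F=t$ on all of $H$.

\emph{Step 3: $H$ is a wall.} Fix $z_0\in W\cap H$, and let $z\in H\cap\Omega$. Since $\Omega$ is open, we can write $z=(1-\lambda)z_1+\lambda z_0$ with $z_1\in H\cap\Omega$ and $\lambda\in(0,1)$. Each point of $W$ is joined to $z_1$ by a path through $z_0$ along which $F\geq t$. By Lemma~\ref{lem:path}, $F\geq t$ on $(1-\lambda)z_1+\lambda W$, which is a neighborhood of $z$. Thus $H$ is a wall that meets the cell $C$, a contradiction.

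We conclude that $F$ is quasiconcave on each of the at most $2^{\lfloor d/2\rfloor}$ cells. Every component of $U_t$ is open and so meets a cell. A cell $C$ meets at most one component, because $C\cap U_t$ is convex. Together with Lemma~\ref{lem:path}, this proves the last assertion.
\end{proof}

\section{Zeng reformulation with several copies}\label{sec:zeng}

To keep the lower level convex, we let the copies maximize linear functions chosen by the leader. Their optimal values describe a polyhedron containing $S(x)$, and the leader pays the worst value of $F$ on that polyhedron. For $c=(c^1,\dots,c^N)\in(\R^q)^N$, define
\[
\Phi(c,(y^k))=\sup\{F(z)\mid z\in\Omega,\ \ip{c^k}{z-y^k}\leq0\ \ \forall k\in[N]\}.
\]
This function does not involve the follower. Its epigraph is semialgebraic, so $\Phi\leq t$ can be expressed by polynomial equations in auxiliary variables. These equations depend only on $F$, $\Omega$ and $N$; we make no claim about their size. Consider the optimistic problem
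\begin{equation}\label{ZN}\tag{$\mathcal Z^N$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,c,(y^k)}&\Phi(c,(y^k))\\
\text{s.t.}&\begin{cases}
x\in X,\ \hat y\in K(x),\\
(y^k)\text{ solves }\left\{\begin{array}{cl}
\displaystyle\max_{(y^k)}&\sum_{k}\ip{c^k}{y^k}\\
\text{s.t.}&y^k\in K(x),\ f(x,y^k)\leq f(x,\hat y),\ \forall k.
\end{array}\right.
\end{cases}
\end{array}
\end{equation}
Writing the KKT conditions of its lower level and deleting every constraint that contains $\hat y$ gives the MPCC
\begin{equation}\label{MN}\tag{$\mathcal M^N$}
\begin{array}{cl}
\min&\Phi(c,(y^k))\\
\text{s.t.}&\begin{cases}
x\in X,\text{ and for all }k\in[N]:\\
y^k\in K(x),\quad \eta_k\geq0,\quad\mu^k\geq0,\quad\mu^k\odot g(x,y^k)=0,\\
c^k=\nabla_y\big(\eta_kf+\sum_i\lambda^k_ih_i+\sum_j\mu^k_jg_j\big)(x,y^k).
\end{cases}
\end{array}
\end{equation}
This is an $N$-copy formulation with $w=(c,\eta,\lambda,\mu)$. We denote its value function by $v_N(P)$.

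For $\delta\geq0$, we say that $F$ is \emph{$(N,\delta)$-enclosable} if, for every nonempty compact convex set $T\subset\Omega$, there are $N$ linear inequalities that are valid on $T$ and such that $F\leq\max_TF+\delta$ at all points of $\Omega$ satisfying them. The inequality $0\leq0$ is allowed.

\begin{proposition}\label{prop:enclose}
If $F$ is $(N,\delta)$-enclosable, then $\varphi(P)\leq v_N(P)\leq\varphi(P)+\delta$ for every follower $P$.
\end{proposition}
\begin{proof}
Take a feasible point of~\eqref{MN} for $P$, and let $y\in S(P)$. Convexity and complementarity give
\[
\ip{c^k}{y-y^k}\leq\eta_k\big(f(y)-f(y^k)\big)+\sum_j\mu^k_jg_j(y)\leq0.
\]
Hence $\Phi(c,(y^k))\geq\varphi(P)$.

For the other inequality, fix $\hat y\in S(P)$ and $\varepsilon>0$, and put
\[
T_\varepsilon=\{y\in K(P)\mid f(y)\leq f(\hat y)+\varepsilon\}.
\]
Let $\ip{c^k}{\cdot}\leq b_k$ be inequalities enclosing $T_\varepsilon$, and let $y^k$ maximize $\ip{c^k}{\cdot}$ on $T_\varepsilon$. Then $\Phi(c,(y^k))\leq\max_{T_\varepsilon}F+\delta$. Since $c^k$ is normal to $T_\varepsilon$ at $y^k$, \cite[Proposition~4.2]{PS} supplies the multipliers in~\eqref{MN}. As $\varepsilon\downarrow0$, the compact sets $T_\varepsilon$ decrease to $S(P)$, so $\max_{T_\varepsilon}F\to\varphi(P)$.
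\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that, for every $t\in\R$, there are at most $N$ open convex sets $V_k$ with $U_{t+\delta}\subset\bigcup_kV_k\subset U_t$. Then $F$ is $(N,\delta)$-enclosable.
\end{lemma}
\begin{proof}
Given $T$, take $t=\max_TF$. Each nonempty $V_k$ is open, convex and disjoint from $T$. By separation, some linear inequality holds on $T$ and fails at every point of $V_k$. No point of $U_{t+\delta}$ satisfies all these inequalities.
\end{proof}

We can now extend the MPCC approach to every objective of index zero.

\begin{theorem}\label{thm:zero}
Suppose that $r=0$, and let $N=2^{\lfloor d/2\rfloor}$.
\begin{enumerate}
\item[(i)] A point $x$ solves~\eqref{PBP} if and only if it can be completed to a solution of~\eqref{ZN}.
\item[(ii)] For every follower, $v_N(P)=\varphi(P)$. In particular, $e_N=0$.
\item[(iii)] The constant sequence given by~\eqref{MN} is a convergent scheme.
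\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:structure} and Lemma~\ref{lem:cover}, $F$ is $(N,0)$-enclosable. Proposition~\ref{prop:enclose} gives (ii).

At a feasible point of~\eqref{ZN}, each $y^k$ maximizes $\ip{c^k}{\cdot}$ on a set containing $S(x)$, so the objective is at least $\varphi(x)$. Equality is attained by choosing $\hat y\in S(x)$ and taking $c$ from inequalities enclosing $S(x)$. This proves (i).

Under Assumption~\ref{as:leader}, (ii) shows that the infimum of~\eqref{MN} is the finite number $\min_X\varphi$, and that its $\delta_n$-minimizers satisfy $\varphi(x_n)\leq\min_X\varphi+\delta_n$. Lower semicontinuity gives (iii).
\end{proof}

\begin{remark}\label{rem:x}
The proof treats each $x$ separately. It therefore covers a polynomial $F(x,y)$ of degree at most $d$ in $y$ if every $F(x,\cdot)$, $x\in X$, is constant or has index zero. The semialgebraic function $\Phi$ then has $x$ as an additional argument. We do not assert that the infimum in (ii) is attained.
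\end{remark}

\section{Lower bounds on the number of copies}\label{sec:lower}

Both lower bounds use the fact that $N$ copies cannot visit $N+1$ disjoint regions.

\begin{lemma}\label{lem:bumps}
Let $P_0,\dots,P_M$ be followers with the same index sets and $J\neq\emptyset$, and let $\Delta>0$. Suppose that there are pairwise disjoint closed sets $B_1,\dots,B_M$ such that, for $i\in[M]$, the follower $P_i$ coincides with $P_0$ outside $B_i$ and $\varphi(P_i)\geq\varphi(P_0)+\Delta$. If $N<M$, then $e_N\geq\Delta/2$, and no sequence of $N$-copy formulations is a convergent scheme.
\end{lemma}
\begin{proof}
Any $N$ points avoid some $B_i$, and then $P_i$ coincides with $P_0$ near these points. Hence every $N$-copy formulation satisfies
\begin{equation}\label{eq:pigeon}
\min_{i\in[M]}v_{\cR}(P_i)\leq v_{\cR}(P_0).
\end{equation}
If its worst-case error is $e$, this gives $\varphi(P_0)+\Delta-e\leq\varphi(P_0)+e$. Thus $e\geq\Delta/2$.

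Since $\Omega$ is connected, there is $z\in\Omega$ with $F(z)=\varphi(P_0)+\Delta/2$. Let $P'$ have the data $f=\|y-z\|^2$, $h_i=0$ and $g_j=\|y-z\|^2-\rho^2$, with $\rho>0$ small. This is a follower, and $\varphi(P')=F(z)$. For $i=0,\dots,M$, consider~\eqref{PBP} with $X=\{0,1\}$, $P(0)=P_i$ and $P(1)=P'$. Assumption~\ref{as:leader} holds. The unique solution is $x=0$ if $i=0$, and $x=1$ otherwise.

For large $n$, a convergent scheme $(\cR_n)$ must give the solution a strictly smaller value than the other point of $X$. Otherwise, the other point would be part of a $\delta_n$-minimizer for infinitely many $n$. Hence
\[
v_{\cR_n}(P_0)<v_{\cR_n}(P')<v_{\cR_n}(P_i)\qquad\forall i\in[M]
\]
for large $n$, contrary to~\eqref{eq:pigeon}.
\end{proof}

Below, $\chi$ denotes a $C^\infty$ function with values in $[0,1]$ that equals $1$ for $\|s\|\leq1/2$ and vanishes for $\|s\|\geq1$. The following example shows that the number of copies in Theorem~\ref{thm:zero}(ii) and (iii) cannot be lowered.

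\begin{example}\label{ex:sharp}
Let $d\geq2$ and $n=\lfloor d/2\rfloor$. For $y=(s,\tau)\in\R^n\times\R$, take
\[
\Omega=\{\tau>0\},\qquad F(s,\tau)=(s_1\cdots s_n)^2\,\tau^{d-2n}.
\]
The logarithm of $F$ is concave on each cell of the hyperplanes $s_i=0$, so $r=0$. Let $P_0$ have $f=0$ and the constraints $\tau=1$ and $\|s\|^2-n\leq0$. The inequality of arithmetic and geometric means gives $\varphi(P_0)=1$. For $\sigma\in\{-1,1\}^n$, obtain $P_\sigma$ by replacing the inequality constraint with
\[
\|s\|^2-n-\kappa\chi(2(s-\sigma))\leq0.
\]
For small $\kappa>0$, this constraint is convex and Slater's condition holds. It is strict at $s=\sigma$, so a slightly larger multiple of $\sigma$ is feasible and $\varphi(P_\sigma)>1$. The modifications are supported in the disjoint sets $\{\|s-\sigma\|\leq1/2\}$. By Lemma~\ref{lem:bumps}, for every $N<2^n$ we have $e_N>0$, and there is no convergent scheme with $N$ copies.\hfill$\Diamond$
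\end{example}

We next show that the hypothesis $r=0$ cannot be weakened.

\begin{theorem}\label{thm:lower}
Suppose that $r\geq1$. There is $\alpha>0$, depending only on $F$ and $\Omega$, such that
\[
e_N\geq\alpha N^{-2/r}\qquad\text{for all }N\geq1.
\]
Moreover, for every $N$, no sequence of $N$-copy formulations is a convergent scheme. Both statements remain true if only $C^\infty$ followers satisfying Slater's condition are considered.
\end{theorem}
\begin{proof}
Let~\eqref{eq:index} hold at $z$ with $\dim L=r$. Choose affine coordinates $y=(s,\tau,u)\in\R^r\times\R\times\R^{q-r-1}$ in which $z=0$, the subspace $L$ is the $s$-space, $\partial_\tau F(0)=1$ and $\nabla^2_{ss}F(0)=2\,\Id$. Near $0$, the equation $F(s,\gamma(s),0)=F(0)$ defines a smooth function $\gamma$ with $\gamma(0)=0$. By the identities~\eqref{eq:implicit}, $\gamma(s)=-\|s\|^2+O(\|s\|^3)$.

For small $a\in(0,1]$, define on $\R^r$
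\[
\gamma_0(s)=-\|s\|^2+\chi\Big(\frac{s}{2a}\Big)\big(\gamma(s)+\|s\|^2\big).
\]
This function equals $\gamma$ for $\|s\|\leq a$, and its Hessian is $-2\,\Id+O(a)$ uniformly on $\R^r$. Fix $a$ so small that the following hold:
\begin{itemize}
\item $\nabla^2\gamma_0\preceq-\Id$ on $\R^r$, and $|\gamma(s)|\leq a/2$ for $\|s\|\leq a$;
\item the set $Z=\{\|s\|\leq a,\ |\tau|\leq a,\ u=0\}$ lies in $\Omega$, and $\partial_\tau F\geq1/2$ on $Z$.
\end{itemize}
Fix also $\kappa\in(0,1/2]$ with $\kappa\nabla^2\chi\preceq\Id$.

Put $\rho=aN^{-1/r}/(2\sqrt r)$. A uniform grid with $\lceil(N+1)^{1/r}\rceil$ points per side in the cube $[-a/\sqrt r,a/\sqrt r]^r$ has spacing larger than $2\rho$. Choose distinct points $s_1,\dots,s_{N+1}$ of this grid, and define the concave functions
\[
\gamma_i(s)=\gamma_0(s)+\kappa\rho^2\chi\Big(\frac{s-s_i}{\rho}\Big).
\]
For $i=0,\dots,N+1$, let $P_i$ have $f=0$ and the constraints
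\[
u=0,\qquad\|s\|^2-a^2\leq0,\qquad-\tau-a\leq0,\qquad\tau-\gamma_i(s)\leq0.
\]
Since $\kappa\rho^2\leq a/2$, the feasible sets lie in $Z$. The point $(0,-a/2,0)$ is a Slater point, so each $P_i$ is a follower.

On $Z$, the objective increases in $\tau$ at rate at least $1/2$. Therefore $\varphi(P_0)=F(0)$, while for $i\geq1$,
\[
\varphi(P_i)\geq F(s_i,\gamma(s_i)+\kappa\rho^2,0)\geq F(0)+\kappa\rho^2/2.
\]
Lemma~\ref{lem:bumps}, with $B_i=\{y\mid\|s-s_i\|\leq\rho\}$, gives both conclusions with $\alpha=\kappa a^2/(16r)$. All the followers used, including $P'$, are smooth and satisfy Slater's condition.
\end{proof}

\section{The optimal approximation rate}\label{sec:upper}

When $r\geq1$, the number of copies must grow with the accuracy. We now show that on bounded domains~\eqref{MN} attains the rate of Theorem~\ref{thm:lower}, except possibly for some degenerate objectives.

We call $F$ \emph{stable} if all polynomials of degree at most $d$ with coefficients sufficiently close to those of $F$ have the same index on $\Omega$. The polynomials of a given index form a semialgebraic set, and an unstable polynomial lies on the boundary of one of these finitely many sets. Hence every polynomial outside a proper algebraic set is stable.

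\begin{lemma}\label{lem:net}
Let $D\subset\R^q$ be bounded, open and convex, and let $G:D\to\R$. Suppose that $G(y)-\|Ay\|^2$ is concave for some $A\in\R^{r\times q}$. Then, for $\eta\in(0,1]$ and $\theta\in\R$, the set $\{G>\theta+\eta\}$ is covered by $O(\eta^{-r/2})$ open convex subsets of $\{G>\theta\}$. The constant does not depend on $\theta$.
\end{lemma}
\begin{proof}
Cover the bounded set $A(D)\subset\R^r$ by $O(\eta^{-r/2})$ balls of radius $\sqrt\eta$ with centers $a_k$. Each function $G(y)-\|Ay-a_k\|^2$ is concave on $D$. The sets on which these functions exceed $\theta$ have the required properties.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Omega$ be bounded and $r\geq1$. Suppose that $r=q-1$, or that $F$ is stable, or that $F$ is quadratic. Then there is $\beta>0$ such that
\[
0\leq v_N(P)-\varphi(P)\leq\beta N^{-2/r}
\]
for every $N\geq1$ and every follower $P$. Consequently, $e_N=\Theta(N^{-2/r})$.
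\end{theorem}
\begin{proof}
We show that, for $\delta\in(0,1]$, the polynomial $F$ is $(N,\delta)$-enclosable with $N=O(\delta^{-r/2})$. Proposition~\ref{prop:enclose} then gives the bound for large $N$. The remaining values of $N$ are covered by enlarging $\beta$, since $F$ is trivially enclosable with $\delta=\sup_\Omega F-\inf_\Omega F$.

\emph{Case 1: $r=q-1$.} Since $F$ is Lipschitz on $\Omega$, the claim follows from Dudley's theorem.

\emph{Case 2: $F$ is stable and $r\leq q-2$.} Note that $d\geq2$. Fix $z$ in the closure of $\Omega$. Suppose that $\nabla^2F(z)$ is positive semidefinite on a subspace $L\perp\nabla F(z)$ of dimension $r+1$. Choose a nonzero vector $b\perp L$. For all small $\epsilon>0$, the polynomial
\[
F(y)+\epsilon\ip{b}{y-z}+\epsilon\|y-z\|^2
\]
satisfies~\eqref{eq:index} at $z$ with this $L$. It also satisfies~\eqref{eq:index} at nearby points of $\Omega$, with subspaces of dimension $r+1$. This contradicts stability.

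Thus the restriction of $\nabla^2F(z)$ to $\nabla F(z)^\perp$ has at most $r$ nonnegative eigenvalues. We claim that, for large $\lambda>0$, the matrix
\[
Q=\nabla^2F(z)-\lambda\nabla F(z)\nabla F(z)^\top
\]
has at least $q-r$ negative eigenvalues. This is immediate if $\nabla F(z)=0$. Otherwise, $\nabla^2F(z)$ is negative definite on a subspace $L'\subset\nabla F(z)^\perp$ of dimension $q-1-r$. A Schur complement shows that $Q$ is negative definite on $L'\oplus\R\nabla F(z)$ for large $\lambda$.

Fix such a $\lambda$ and put $G=-e^{-\lambda F}$. Then $\nabla^2G(z)$ is a positive multiple of $Q$. Hence there is $A\in\R^{r\times q}$ with $\nabla^2G(z)-2A^\top A\prec0$, and $G(y)-\|Ay\|^2$ is concave on an open ball $B$ around $z$. With $\theta=-e^{-\lambda t}$, we have $G>\theta$ if and only if $F>t$. Moreover, for $y\in U_{t+\delta}$,
\[
G(y)-\theta=e^{-\lambda F(y)}\big(e^{\lambda(F(y)-t)}-1\big)>\lambda e^{-\lambda\sup_\Omega F}\delta.
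\]
Lemma~\ref{lem:net}, with $D=B\cap\Omega$, covers $B\cap U_{t+\delta}$ by $O(\delta^{-r/2})$ open convex subsets of $U_t$, uniformly in $t$. Finitely many such balls cover the closure of $\Omega$, and Lemma~\ref{lem:cover} applies.

\emph{Case 3: $F$ is quadratic.} After an affine change of coordinates and the addition of a constant, $F$ equals $\|u\|^2-\|v\|^2$ or $\|u\|^2-\|v\|^2+\tau$. Here $u\in\R^m$, and some coordinates may be unused. The Hessian has $m$ positive eigenvalues, so $m-1\leq r\leq m$. If $r=m$, apply Lemma~\ref{lem:net} with $G=F$ and $D=\Omega$, and then Lemma~\ref{lem:cover}.

Suppose that $r=m-1$. The term $\tau$ is absent, since otherwise the vectors $(\xi,0,-2\ip{u}{\xi})$, $\xi\in\R^m$, would form a subspace satisfying~\eqref{eq:index}. Also, $F\geq0$ on $\Omega$. Indeed, at a point with $\|u\|<\|v\|$, the vectors $(\xi,\ip{u}{\xi}v/\|v\|^2)$ would form such a subspace. Thus $U_t=\Omega$ is convex for $t<0$.

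For $t\geq0$ and a unit vector $\omega\in\R^{r+1}$, the set
\[
V_\omega=\big\{y\in\Omega\ \big|\ \ip{\omega}{u}>\sqrt{t+\|v\|^2}\big\}
\]
is open, convex and contained in $U_t$. Since $\Omega$ is bounded, a net of $O(\delta^{-r/2})$ unit vectors contains, for each $y\in\Omega$, a vector $\omega$ with $\ip{\omega}{u}\geq0$ and $\ip{\omega}{u}^2\geq\|u\|^2-\delta$. The corresponding sets $V_\omega$ cover $U_{t+\delta}$, and Lemma~\ref{lem:cover} completes the proof.
\end{proof}

Theorems~\ref{thm:zero} and~\ref{thm:lower} decide, for every polynomial objective, whether a bounded number of copies is enough. On bounded domains, the optimal rate remains undetermined only for unstable polynomials of degree at least three with $1\leq r\leq q-2$, for which we have proved the lower bound but no matching upper bound. The lower bounds do not apply to formulations that use global information on the follower, such as its optimal value, or that are intended only for a narrower class, such as linear followers.

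\begin{thebibliography}{99}

\bibitem{ASS} D.~Aussel, D.~Salas, and M.~Schmidt. Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458, 2026.

\bibitem{BCCWW} A.~Basu, M.~Conforti, G.~Cornu\'ejols, R.~Weismantel, and S.~Weltge. Optimality certificates for convex minimization and Helly numbers. \emph{Oper. Res. Lett.}, 45:671--674, 2017.

\bibitem{BJNZ} I.~Benchouk, L.~Jolaoso, K.~Nachi, and A.~Zemkoho. Scholtes relaxation method for pessimistic bilevel optimization. \emph{Set-Valued Var. Anal.}, 33(2), 2025.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Crouzeix} J.-P.~Crouzeix. On second order conditions for quasiconvexity. \emph{Math. Program.}, 18:349--352, 1980.

\bibitem{Dudley} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

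\bibitem{LSS} L.~Lampariello, S.~Sagratella, and O.~Stein. The standard pessimistic bilevel problem. \emph{SIAM J. Optim.}, 29(2):1634--1656, 2019.

\bibitem{LM} P.~Loridan and J.~Morgan. Weak via strong Stackelberg problem: new results. \emph{J. Glob. Optim.}, 8(3):263--287, 1996.

\bibitem{Luenberger} D.~G.~Luenberger. Quasi-convex programming. \emph{SIAM J. Appl. Math.}, 16:1090--1095, 1968.

\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Otani} K.~Otani. A characterization of quasi-convex functions. \emph{J. Econ. Theory}, 31:194--196, 1983.

\bibitem{PS} J.~Parra and D.~Salas. Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717, 2026.

\bibitem{SZ} O.~Stein and A.~Zemkoho. A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014, 2026.

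\bibitem{Valentine} F.~A.~Valentine. \emph{Convex Sets}. McGraw-Hill, 1964.

\bibitem{Vavasis} S.~A.~Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.}, 57:279--311, 1992.

\bibitem{WTKR} W.~Wiesemann, A.~Tsoukalas, P.-M.~Kleniati, and B.~Rustem. Pessimistic bilevel optimization. \emph{SIAM J. Optim.}, 23(1):353--380, 2013.

\bibitem{Zeng} B.~Zeng. A practical scheme to compute the pessimistic bilevel optimization problem. \emph{INFORMS J. Comput.}, 32(4):1128--1142, 2020.

\end{thebibliography}

\end{document}
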